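\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{What a Riemannian Metric Can and Cannot Do\\ for Gradient-free Metropolis Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
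\maketitle

\begin{abstract}
We ask whether the large speed-ups that a position-dependent metric gives to Langevin dynamics survive in a gradient-free Metropolis algorithm. For scalar metrics, such as that of the Gradient-free Riemannian Langevin Sampler (GRiLS), they do not. For every target, in every dimension, and for every rule that adapts the step size to the position, we prove that drawing the step size blindly from a log-uniform law is as efficient up to logarithmic factors. This holds for mixing from a warm start and for each bounded observable separately. The proof rests on a sharp dimension-free maximal inequality, which we derive from the Schr\"odinger bridge. The answer is the opposite if one axis of the metric may turn. Every locally Lipschitz potential, however multimodal, admits a rank-one perturbation of a scalar metric under which random walk Metropolis mixes in time polynomial in the dimension, the Lipschitz constant and the size of the domain. A mixture of two Gaussians separates the two classes exponentially.
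\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods with local moves explore a multimodal density $\mu$ on $\R^d$ slowly, because they rarely enter the regions between the modes. One response is to let the size and shape of the moves depend on the position. Given a field $W$ of positive definite matrices, the Riemannian Langevin dynamics
\begin{equation}\label{eq:Langevin}
 \d X_t=\big(\mathrm{div}\,W(X_t)+W(X_t)\nabla\ln\mu(X_t)\big)\d t+\sqrt{2W(X_t)}\,\d B_t
\end{equation}
leaves $\mu$ invariant, and $W$ can be chosen to accelerate its convergence \cite{GC,LPRSS}. In continuous time this works remarkably well. Under the normalization $\E_\mu[\mathrm{tr}\,W]=\mathrm{tr}\,\mathrm{Cov}_\mu$ and a regularity assumption, Cui, Tong and Zahm \cite{CTZ} found a metric with Poincar\'e constant $1$, whatever the barriers of $\mu$.

That metric is hard to compute, so much attention has gone to \emph{scalar} metrics, which multiply a fixed matrix by a function of the position \cite{ERY,LPRSS}. Baptista and Zahm \cite{BZ} take $W=(\nu/\mu)\Sigma$ with $\nu=\cN(m,\Sigma)$. Their sampler GRiLS applies a Metropolis--Hastings correction to the proposal
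\begin{equation}\label{eq:GRiLS}
 x^\dagger=m+e^{-t(x)}(x-m)+\sqrt{1-e^{-2t(x)}}\,\xi,\qquad \xi\sim\cN(0,\Sigma),\qquad t(x)=\Delta t\,\frac{\nu(x)}{\mu(x)}.
\end{equation}
This is the preconditioned Crank--Nicolson (pCN) proposal \cite{CRSW} with a position-dependent step size. For a general $W$, the usual gradient-free discretization of \eqref{eq:Langevin} is the random walk (RW) Metropolis algorithm with proposal $\cN(x,2\Delta t\,W(x))$, see \cite{BDV,LPRSS}. The bounds that motivate these samplers concern the diffusion. Their transfer to the Markov chain, and the behavior in high dimension, are left open in \cite{BZ}.

In this work we determine what the metric can bring to the chain itself. Our main result concerns scalar metrics. Let $P$ be any pCN or RW Metropolis sampler whose step size $t(x)\in[a,b]$ is an arbitrary function of the position. Let $\bar P$ be the sampler that ignores the position and draws $\ln t$ uniformly from an interval of length $\ell=2+\ln(b/a)$. Then the Dirichlet forms satisfy
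\begin{equation}\label{eq:main_intro}
 \cE_P(\varphi)\le 4\ell\sqrt{\ln(\ell/\delta)}\;\cE_{\bar P}(\varphi)+\delta
 \qquad\text{for all }\varphi:\R^d\to[0,1]\text{ and }\delta\in(0,1].
\end{equation}
There is no assumption on the target and no dependence on $d$, and the factor $\sqrt{\ln(1/\delta)}$ is optimal. It follows that $n$ steps of GRiLS are matched by about $n\ell\sqrt{\ln n}$ steps of pCN with a random step size. The result extends to metrics that stretch a bounded number of fixed subspaces independently.

Our second result is a discrete-time counterpart of the theorem of \cite{CTZ}. For every locally Lipschitz potential there is a metric
\begin{equation}\label{eq:rankone}
 W(x)=\sigma(x)^2I_d+v(x)v(x)^\top
\end{equation}
for which RW Metropolis mixes in polynomial time. No isoperimetry, mixture structure or bound on the number of modes is assumed. Like the theorem of \cite{CTZ}, this is an existence statement. Table \ref{tab:summary} summarizes our results.

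\begin{table}[t]\small\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Metric} & \textbf{Metropolis sampler} & \textbf{Reference}\\\hline
Scalar (e.g.\ GRiLS) & logarithmic gain over a random step & Theorem \ref{th:main}\\
$k$ fixed subspaces & gain at most $(\text{logarithmic})^k$ for fixed $k$ & Theorem \ref{th:main}\\
Diagonal & exponentially slow on two Gaussians & Proposition \ref{prop:slow}\\
Scalar plus rank one & polynomial mixing is always attainable & Theorem \ref{th:rankone}\\\hline
\end{tabular}
\caption{What each class of metrics can achieve in discrete time.}\label{tab:summary}
\end{table}

Earlier analyses of position-dependent RW proposals address geometric ergodicity \cite{Liv} or the small-step limit \cite{BDV,LPRSS}. Random step sizes are an old device, proposed for pCN in \cite{CRSW} and compared with \emph{constant} step sizes in \cite{GLR}. Spectral gap bounds for multimodal targets usually rely on a mixture decomposition, see \cite{Qin} and the references therein. The closest result in spirit to \eqref{eq:main_intro} is the bound of Pozza and Zanella \cite{PZ} on the gain from multiple proposals. It uses the pointwise ordering of kernels of Peskun and Tierney \cite{Pes,Tie}, which cannot give \eqref{eq:main_intro}. Indeed, two Gaussian proposals are almost mutually singular once their relative difference in step size is much larger than $d^{-1/2}$.

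Section \ref{sec:setting} defines the samplers and our measures of efficiency. Section \ref{sec:maximal} proves the maximal inequality. Section \ref{sec:spectral} deduces \eqref{eq:main_intro} and its consequences. Section \ref{sec:rankone} constructs the metric \eqref{eq:rankone}.

\section{Riemannian Metrics and Metropolis Samplers}\label{sec:setting}

\subsection{Metrics with Fixed Axes}

After an affine change of variables, we assume $m=0$ and $\Sigma=I_d$. We split the coordinates into $k\ge1$ groups, $x=(x^1,\dots,x^k)$. For $t\in(0,\infty)^k$, let $Q_t(x,\cdot)$ be the law of $y=(y^1,\dots,y^k)$ in one of two cases:
\begin{align*}
 \text{(RW)}\quad& y^j=x^j+\sqrt{2t_j}\,\xi^j, &&\nu=\text{Lebesgue measure},\\
 \text{(pCN)}\quad& y^j=e^{-t_j}x^j+\sqrt{1-e^{-2t_j}}\,\xi^j, &&\nu=\cN(0,I_d),
\end{align*}
where $\xi\sim\cN(0,I_d)$. Thus $Q_t=e^{t_1\cL_1}\cdots e^{t_k\cL_k}$, with $\cL_j=\Delta_j$ or $\cL_j=\Delta_j-x^j\cdot\nabla_j$. These semigroups commute and are self-adjoint on $L^2(\nu)$, whose inner product and norm we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Scalar metrics correspond to $k=1$.

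The target $\mu$ is any probability density, and $f=\mu/\nu$. We call a $\mu$-reversible Markov kernel $P$ a \emph{fixed-axes sampler with $M$ candidates and steps in $[a,b]$} if
\begin{equation}\label{eq:class}
 P(x,B)\le\int Q_t(x,B)\,w(x,\d t)\qquad\text{for all $x$ and all Borel sets }B\not\ni x,
\end{equation}
where $w(x,\cdot)$ is a measure on $[a,b]^k$ of mass at most $M$, depending measurably on $x$. Here $M\ge1$ and $0<a\le b$.

With $M=1$, this class contains every Metropolis--Hastings algorithm with proposal $Q_{t(x)}(x,\cdot)$. The function $t$ may be discontinuous and may use complete knowledge of $\mu$. By a union bound, the class also contains every reversible rule that stays at $x$ or selects one of $M$ possibly dependent candidates with laws of this form. Examples are multiple-try schemes and searches over a finite grid of step sizes along one noise vector, as in \cite{AutoStep}.

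We compare all these samplers with the kernel $\bar P$ of Algorithm \ref{alg:blind}, which does not adapt to the position. We set $\ell=2+\ln(b/a)$.

\begin{algorithm}[ht]
\caption{One step of the random-step sampler $\bar P$}\label{alg:blind}
\KwIn{State $x$, ratio $f=\mu/\nu$ (possibly unnormalized), bounds $a\le b$}
Draw $\ln t_1,\dots,\ln t_k$ independently and uniformly in $[\ln a-1,\ln b+1]$\;
Draw $x^\dagger\sim Q_t(x,\cdot)$\;
Return $x^\dagger$ with probability $\min\{1,f(x^\dagger)/f(x)\}$, and $x$ otherwise\;
\end{algorithm}

\begin{remark}[Scalar metrics in continuous time]\label{rmk:continuous}
Before discretization, scalar metrics can remove any barrier. Let $\mu>0$ be centered with identity covariance, let $X\sim\mu$, and let $U$ be independent and uniform on $[0,1]$. For smooth $\varphi$,
$$
 \Var_\mu(\varphi)\le\E\big[(\varphi(X)-\varphi(0))^2\big]\le\E\big[|X|^2|\nabla\varphi(UX)|^2\big]=d\int|\nabla\varphi|^2\,\d\tilde\nu,
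$$
where $\tilde\nu$ is the law of $UX$ under the weight $|X|^2/d$. So the metric $W=(\tilde\nu/\mu)I_d$ satisfies the normalization of \cite{CTZ} and has Poincar\'e constant at most $d$. The limitation proved below therefore comes from the Metropolis discretization.
\end{remark}

\subsection{Measures of Efficiency}

Let $\cB$ be the set of measurable functions $\varphi:\R^d\to[0,1]$. For a $\mu$-reversible kernel $P$, define
\begin{align*}
 \cE_P(\varphi)&=\frac12\iint(\varphi(x)-\varphi(y))^2P(x,\d y)\mu(\d x),\\
 T_P(\varepsilon)&=\inf\{n\ge1:\Var_\mu(P^n\varphi)\le\varepsilon\text{ for all }\varphi\in\cB\},\\
 \MSE_P(\varphi,n)&=\Var\Big(\frac1n\sum_{i=1}^n\varphi(x_i)\Big),
\end{align*}
where $(x_i)$ is the stationary chain. The quantity $T_P$ is the mixing time from a warm start: if $\mu_0\le\beta\mu$ and $n\ge T_P(\varepsilon)$, then $\chi^2(\mu_0P^n\|\mu)\le\beta^2\varepsilon$.

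We call $P$ \emph{positive} if its spectrum in $L^2(\mu)$ lies in $[0,1]$. The kernel $\bar P$ is positive, by a standard argument \cite{RU}. Dropping the rejection term and writing $\min\{f(x),f(y)\}=\int_0^\infty\one_{f(x)>\lambda}\one_{f(y)>\lambda}\d\lambda$ gives
$$
 \int\varphi\,\bar P\varphi\,\d\mu\ge\E_t\int_0^\infty\big\langle\varphi\one_{f>\lambda},Q_t(\varphi\one_{f>\lambda})\big\rangle\d\lambda\ge0 .
$$
We will use the following well-known link with weak Poincar\'e inequalities, see \cite{ALPW}.

\begin{proposition}\label{prop:WPI}
Let $P$ be $\mu$-reversible, $\varepsilon\in(0,1)$ and $\varepsilon'\ge0$.
\begin{itemize}
\item[(a)] If $T_P(\varepsilon)\le n$, then $\Var_\mu(\varphi)\le2n\,\cE_P(\varphi)+\varepsilon$ on $\cB$.
\item[(b)] If $P$ is positive and $\Var_\mu(\varphi)\le A\,\cE_P(\varphi)+\varepsilon'$ on $\cB$ for some $A\ge1$, then $T_P(\varepsilon'+\varepsilon)\le\lceil A\ln(1/\varepsilon)\rceil$.
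\end{itemize}
\end{proposition}
\begin{proof}
Part (a) follows from the spectral theorem and $1-\lambda^{2n}\le2n(1-\lambda)$ on $[-1,1]$. For (b), let $v_i=\Var_\mu(P^i\varphi)$. Since $\lambda^2\le\lambda$ on $[0,1]$ and $P^i\varphi\in\cB$, we have $v_{i+1}\le v_i-\cE_P(P^i\varphi)\le v_i-(v_i-\varepsilon')/A$. Hence $v_i-\varepsilon'\le(1-1/A)^i$.
\end{proof}

\section{A Maximal Inequality for Gaussian Proposals}\label{sec:maximal}

From one particular point in high dimension, a set may be reachable only with a very precisely tuned step size. We show that this cannot happen for a non-negligible flow of probability.

The first step is a convexity property in $\ln t$. It is a consequence of the fluid-dynamic formulation of the Schr\"odinger bridge problem \cite{CGP,GLRi}, whose dependence on the time horizon is studied in \cite{CT}. We give a direct proof.

\begin{proposition}\label{prop:bridge}
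Let $\cL$ be one of the operators $\cL_j$, and let $g,h\ge0$ satisfy $\|g\|,\|h\|\le1$. Then $u(t)=\langle g,e^{t\cL}h\rangle$ satisfies
\begin{equation}\label{eq:bridge}
 u(te^{s})\,u(te^{-s})\ge u(t)^{2\cosh s}\qquad\text{for all }t>0\text{ and }s\in\R .
\end{equation}
\end{proposition}
\begin{proof}
Both sides are continuous in $g,h\in L^2(\nu)$. We may therefore assume that each of $g,h$ is a nonnegative $C_c^\infty$ function plus a positive multiple of $\exp(-\sqrt{1+|x|^2})$. Their first two derivatives are then bounded by a multiple of the function itself. By the explicit form of $Q_t$, the same holds for their images under the semigroup, on bounded time intervals. The logarithms below grow at most linearly and the measures $\rho_r\nu$ have exponential tails. This justifies all differentiations and integrations by parts.

Write $\nabla=\nabla_j$ and fix $t$. For $r\in[0,1]$, let
$$
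 g_r=e^{rt\cL}g,\quad h_r=e^{(1-r)t\cL}h,\quad \rho_r=\frac{g_rh_r}{u(t)},\quad p_r^\pm=\nabla\ln h_r\pm\nabla\ln g_r .
$$
Each $\rho_r$ is a probability density with respect to $\nu$, and $\nabla\ln\rho_r=p_r^+$. Since $\partial_r\rho_r=t(h_r\cL g_r-g_r\cL h_r)/u(t)$, integration by parts gives
\begin{equation}\label{eq:continuity}
 \int\psi\,\partial_r\rho_r\,\d\nu=t\int(\nabla\psi\cdot p_r^-)\rho_r\,\d\nu .
\end{equation}
In particular, $\frac{\d}{\d r}\int\rho_r\ln\rho_r\,\d\nu=t\int(p_r^+\cdot p_r^-)\rho_r\,\d\nu$.

Now take any $t'>0$ and let $\psi_r=\ln(e^{(1-r)t'\cL}h)$, which solves $\partial_r\psi_r=-t'(\cL\psi_r+|\nabla\psi_r|^2)$. By \eqref{eq:continuity} and another integration by parts,
$$
 \frac{\d}{\d r}\int\psi_r\rho_r\,\d\nu
 =\int\Big((tp_r^-+t'p_r^+)\cdot\nabla\psi_r-t'|\nabla\psi_r|^2\Big)\rho_r\,\d\nu
 \le\int\frac{|tp_r^-+t'p_r^+|^2}{4t'}\rho_r\,\d\nu .
$$
Equality holds when $t'=t$, because then $\nabla\psi_r=(p_r^-+p_r^+)/2$. When the square is expanded, the cross term is half the derivative of the entropy. Integrating over $r$ therefore gives
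\begin{equation}\label{eq:action}
 \int\Big(\ln h-\frac{\ln\rho_1}2\Big)\rho_1\,\d\nu-\int\Big(\psi_0-\frac{\ln\rho_0}2\Big)\rho_0\,\d\nu\le\frac t{t'}I^-+\frac{t'}tI^+,
\end{equation}
where $I^\pm=\frac t4\int_0^1\!\int|p_r^\pm|^2\rho_r\,\d\nu\,\d r\ge0$. By Jensen's inequality,
$$
 \ln u(t')=\ln\int ge^{\psi_0}\d\nu\ge\int(\ln g+\psi_0-\ln\rho_0)\rho_0\,\d\nu,
$$
again with equality when $t'=t$. Combining this with \eqref{eq:action}, we obtain
$$
 -\ln u(t')\le H+\frac t{t'}I^-+\frac{t'}tI^+,\qquad
 H=\frac12\int\rho_0\ln\frac{\rho_0}{g^2}\,\d\nu+\frac12\int\rho_1\ln\frac{\rho_1}{h^2}\,\d\nu,
$$
with equality when $t'=t$. The numbers $H,I^\pm$ do not depend on $t'$, and $H\ge0$ because $\|g\|,\|h\|\le1$. Adding the bounds for $t'=te^{\pm s}$ gives
$$
 -\ln u(te^s)-\ln u(te^{-s})\le2\cosh(s)\,(H+I^-+I^+)=-2\cosh(s)\ln u(t).\qedhere
$$
\end{proof}

Thus a peak of height $e^{-L}$ of the function $\ln t\mapsto u(t)$ has width at least of order $L^{-1/2}$, in any dimension. Since the height enters only through its logarithm, we can afford to cut $g$ into many pieces, each with its own best step size. For $s\in\R^k$, write $e^s=(e^{s_1},\dots,e^{s_k})$, and let
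$$
 S=[\ln a,\ln b]^k,\qquad S^+=[\ln a-1,\ln b+1]^k .
$$

\begin{proposition}[Maximal inequality]\label{prop:maximal}
For all bounded nonnegative $g,h\in L^2(\nu)$ and all $\delta\in(0,1]$,
\begin{equation}\label{eq:maximal}
 \Big\langle g,\sup_{s\in S}Q_{e^s}h\Big\rangle\le\big(3k^3\ln(\ell/\delta)\big)^{k/2}\int_{S^+}\langle g,Q_{e^s}h\rangle\,\d s+\delta\|g\|\|h\| .
\end{equation}
\end{proposition}
\begin{proof}
Assume $\|g\|=\|h\|=1$, and set $L=3k^2\ln(\ell/\delta)\ge1$.

\emph{Step 1: a single step size.} Let $\tilde g\ge0$ with $\|\tilde g\|\le1$, and let $U(s)=\langle\tilde g,Q_{e^s}h\rangle\in[0,1]$. We claim that
\begin{equation}\label{eq:single}
 U(s)\le(kL)^{k/2}\int_{S^+}U(s')\,\d s'+e^{-L}\qquad\text{for all }s\in S .
\end{equation}
We may assume $U(s)\ge e^{-L}$. Proposition \ref{prop:bridge} applies to each coordinate of $s$, with the other factors of $Q_{e^s}$ absorbed into $h$. Applying it to the coordinates in turn, and then using the arithmetic-geometric mean inequality, we get
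$$
 2^{-k}\sum_{\pm}U(s_1\pm z_1,\dots,s_k\pm z_k)\ge U(s)^{\prod_j\cosh z_j}.
$$
If $|z_j|\le(kL)^{-1/2}$ for all $j$, then $\prod_j\cosh z_j\le e^{1/(2L)}\le1+(\ln2)/L$, so the right-hand side is at least $U(s)/2$. These $z$ form a symmetric box of volume $2^k(kL)^{-k/2}$ inside $[-1,1]^k$. Integrating over this box proves \eqref{eq:single}.

\emph{Step 2: reduction to a grid.} The function $F(x,s)=Q_{e^s}h(x)$ is smooth in $s$. For any smooth function $G$ on $S$, the fundamental theorem of calculus in each variable gives
$$
 \sup_S|G|\le\sum_{J\subset\{1,\dots,k\}}\int_{[\ln a,\ln b]^J}|\partial_JG|\,\d s_J,
$$
where the variables outside $J$ are fixed at $\ln a$. We apply this to $G=\partial_{s_j}F(x,\cdot)$. Each $\partial_J\partial_{s_j}F(\cdot,s)$ is obtained from $h$ by a product of spectral multipliers of the form $(\lambda\partial_\lambda)^ie^{-\lambda}$ with $i\le2$. These are bounded by $1$ in absolute value on $[0,\infty)$. Minkowski's inequality then yields
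$$
 \Big\|\sup_{s\in S}|\partial_{s_j}F(\cdot,s)|\Big\|\le(1+\ln(b/a))^k\le\ell^k .
$$
Choose points $s^1,\dots,s^N\in S$ such that every point of $S$ is within $\delta/(2k\ell^k)$ of one of them in the maximum norm. This is possible with $N\le(k\ell^{k+1}/\delta)^k\le\ell^{2k^2}\delta^{-k}$, where we used $k\le\ell^{k-1}$. Then
$$
 \Big\langle g,\sup_{s\in S}F(\cdot,s)\Big\rangle\le\Big\langle g,\max_{i\le N}F(\cdot,s^i)\Big\rangle+\frac\delta2 .
$$

\emph{Step 3: summation.} Partition $\R^d$ into sets $A_1,\dots,A_N$ such that the maximum is attained at the index $i$ on $A_i$. Apply \eqref{eq:single} with $\tilde g=g\one_{A_i}$ and $s=s^i$, and sum over $i$. The integrals add up to the one in \eqref{eq:maximal}. The errors add up to $Ne^{-L}\le\ell^{-k^2}\delta^{3k^2-k}\le\delta/2$.
\end{proof}

\section{Spectral Analysis of Metrics with Fixed Axes}\label{sec:spectral}

\subsection{Comparison with a Random Step Size}

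\begin{theorem}\label{th:main}
Let $\mu$ be any probability density on $\R^d$, and let $P$ be a fixed-axes sampler with $M$ candidates and steps in $[a,b]$. For all $\delta\in(0,1]$ and $\varphi\in\cB$,
\begin{equation}\label{eq:main}
 \cE_P(\varphi)\le\Lambda\,\cE_{\bar P}(\varphi)+\delta,
 \qquad\text{where}\quad\Lambda=2M\ell^k\big(3k^3\ln(M\ell/\delta)\big)^{k/2}.
\end{equation}
In the pCN case with $k=1$ and $b\ge1$, the sampler $P$ may also use steps in $(b,\infty]$, provided the last term of the inequality is replaced by $\delta+Me^{-b}$.
\end{theorem}
\begin{proof}
Let $\Gamma(x,y)=\min\{f(x),f(y)\}(\varphi(x)-\varphi(y))^2$. The measure $P(x,\d y)\mu(\d x)$ is symmetric, so it suffices to count the moves along which $f$ does not decrease. Using \eqref{eq:class},
\begin{align}
 \cE_P(\varphi)&\le\iint_{f(x)\le f(y)}(\varphi(x)-\varphi(y))^2P(x,\d y)f(x)\nu(\d x)\nonumber\\
 &\le\iiint\Gamma(x,y)\,Q_t(x,\d y)\,w(x,\d t)\,\nu(\d x).\label{eq:uphill}
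\end{align}
We write $\Gamma$ as a superposition of products of indicators. For $z=(\lambda,\alpha,\beta)\in(0,\infty)\times[0,1]^2$, let
$$
 (A_z,B_z)=\begin{cases}
 \big(\{f>\lambda,\ \varphi\le\alpha\},\ \{f>\lambda,\ \varphi>\beta\}\big)&\text{if }\alpha<\beta,\\
 \big(\{f>\lambda,\ \varphi>\alpha\},\ \{f>\lambda,\ \varphi\le\beta\}\big)&\text{if }\alpha\ge\beta.
 \end{cases}
$$
Then $\Gamma(x,y)=2\int\one_{A_z}(x)\one_{B_z}(y)\,\d z$, and \eqref{eq:uphill} gives
\begin{equation}\label{eq:layers}
 \cE_P(\varphi)\le2M\int\Big\langle\one_{A_z},\sup_{s\in S}Q_{e^s}\one_{B_z}\Big\rangle\d z .
\end{equation}
We apply Proposition \ref{prop:maximal} to each layer, with $\delta/M$ in place of $\delta$. For the main terms, the definition of $\bar P$ gives
$$
 2\int\!\!\int_{S^+}\langle\one_{A_z},Q_{e^s}\one_{B_z}\rangle\,\d s\,\d z
 =\int_{S^+}\!\iint\Gamma(x,y)\,Q_{e^s}(x,\d y)\,\nu(\d x)\,\d s=2\ell^k\,\cE_{\bar P}(\varphi).
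$$
For the error terms, note that $A_z$ and $B_z$ are disjoint subsets of $\{f>\lambda\}$, which has finite $\nu$-measure. Hence
$$
 2\int\|\one_{A_z}\|\|\one_{B_z}\|\,\d z\le\int_0^\infty\nu(f>\lambda)\,\d\lambda=1 .
$$
This proves \eqref{eq:main}.

For the last claim, the supremum in \eqref{eq:layers} runs over $t\in[a,\infty]$, where $Q_\infty(x,\cdot)=\nu$. We use
$$
 \sup_{t\in[a,\infty]}Q_th\le\sup_{t\in[a,b]}Q_th+\int_b^\infty|\partial_tQ_th|\,\d t .
$$
The spectrum of $-\cL_1$ is $\{0,1,2,\dots\}$, so $\|\partial_tQ_th\|\le e^{-t}\|h\|$ for $t\ge1$. The integral therefore has norm at most $e^{-b}\|h\|$, and it adds at most $Me^{-b}$ to the bound.
\end{proof}

The additive error $\delta$ is harmless because it enters $\Lambda$ only through a logarithm. The next corollary makes this precise.

\begin{corollary}\label{cor:efficiency}
Suppose that $\cE_P\le\Lambda\,\cE_{\bar P}+\delta$ on $\cB$ with $\Lambda\ge1$, as in Theorem \ref{th:main}.
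\begin{itemize}
\item[(a)] If $T_P(\varepsilon)\le n$ for some $\varepsilon\in(0,1)$ and $\delta\le\varepsilon/(2n)$, then $T_{\bar P}(3\varepsilon)\le\lceil2n\Lambda\ln(1/\varepsilon)\rceil$.
\item[(b)] If $\delta\le n^{-2}$ and $N\ge n\Lambda$, then every $\varphi\in\cB$ satisfies
\begin{equation}\label{eq:MSE}
 \MSE_{\bar P}(\varphi,N)\le3\,\MSE_P(\varphi,n)+4/n .
\end{equation}
\end{itemize}
\end{corollary}
\begin{proof}
For (a), Proposition \ref{prop:WPI}(a) gives $\Var_\mu(\varphi)\le2n\Lambda\,\cE_{\bar P}(\varphi)+2\varepsilon$ on $\cB$, and Proposition \ref{prop:WPI}(b) concludes. Part (b) is proved in Appendix \ref{app:MSE}.
\end{proof}

We now specialize to GRiLS. With $\Omega=\sup(\mu/\nu)<\infty$, its step sizes \eqref{eq:GRiLS} lie in $[\Delta t/\Omega,\infty]$.

\begin{corollary}[GRiLS]\label{cor:GRiLS}
Let $P$ be the Metropolis-adjusted GRiLS kernel and let $n\ge2$. Let $\bar P$ be Algorithm \ref{alg:blind} with pCN proposals, $k=1$, $a=\min\{1,\Delta t/\Omega\}$ and $b=\ln(2n^2)$. Then \eqref{eq:MSE} holds for every $\varphi\in\cB$ as soon as
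$$
 N\ge4n\ell\sqrt{\ln(2n^2\ell)},\qquad\text{where}\quad\ell=2+\ln\max\{1,\Omega/\Delta t\}+\ln\ln(2n^2).
$$
\end{corollary}
\begin{proof}
Apply the last part of Theorem \ref{th:main} with $M=1$ and $\delta=e^{-b}=1/(2n^2)$, and then Corollary \ref{cor:efficiency}(b).
\end{proof}

\begin{remark}[Variations confined to a subspace]
In \cite{BZ}, following \cite{LSS}, it is suggested to let the metric vary only on a low-dimensional subspace. Suppose that the subspace is fixed, of dimension $r$, and that the metric remains diagonal in a fixed basis. Then Theorem \ref{th:main} applies with $k=r+1$. For fixed $r$, the gain over Algorithm \ref{alg:blind} with the same axes is polylogarithmic, uniformly in $d$.
\end{remark}

\subsection{Two Examples}

The first example shows that the factor $\sqrt{\ln(1/\delta)}$ in \eqref{eq:main_intro} is optimal, even if the law of the random step is tuned to the target. In particular, no dimension-free comparison holds with $\delta=0$. The proof is in Appendix \ref{app:sharp}.

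\begin{proposition}\label{prop:sharp}
For every $d\ge100$ there are a target $\mu$ and a RW sampler $P$, with $k=M=1$ and steps in $[1/2,1]$, with the following property. Let $P'$ be any RW Metropolis kernel whose scalar step size is drawn independently of the position. If $\cE_P\le\Lambda\,\cE_{P'}+3^{-d}$ on $\cB$, then $\Lambda\ge\sqrt d/100$.
\end{proposition}

Theorem \ref{th:main} says little when $k$ is of order $d$. The second example shows that even $k=d$ unrestricted step sizes do not suffice for multimodal targets. It is a mixture of Gaussians with unequal variances, of the type known to defeat tempering \cite{WSH}. The proof is in Appendix \ref{app:slow}.

\begin{proposition}\label{prop:slow}
There is a constant $s>1$ such that the following holds for all $d$. Let
\begin{equation}\label{eq:twoGaussians}
 \mu=\tfrac12\cN(0,I_d)+\tfrac12\cN(0,s^2I_d).
\end{equation}
Let $P$ be a fixed-axes sampler with $M$ candidates, any $k\le d$ and steps in $(0,\infty)$. It may use RW proposals in any fixed basis, or pCN proposals with $\nu=\cN(0,\mathrm{Cov}_\mu)$. Then $T_P(1/8)\ge2^d/(40M)$. The same bound with $M=1$ holds for every Metropolis algorithm with a symmetric proposal density.
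\end{proposition}

\section{Rank-One Metrics}\label{sec:rankone}

We now allow one axis of the metric to depend on the position. The factor $2\Delta t$ is absorbed into $W$.

\begin{theorem}\label{th:rankone}
Let $\mu\propto e^{-V}$ be a probability density on $\R^d$, and let $D$ be a cube of side $R$. Assume that $V$ is $G$-Lipschitz on the set of points within distance $R$ of $D$, and let $K=\max\{1,\lceil\sqrt d\,GR\rceil\}$. There is a metric $W=\sigma^2I_d+vv^\top$, as smooth as $\mu$, such that the Metropolis--Hastings kernel $P$ with proposal $\cN(x,W(x))$ satisfies
\begin{equation}\label{eq:rankonePI}
 \Var_\mu(\varphi)\le Cd^6K^7\,\cE_P(\varphi)+\mu(\R^d\setminus D)\qquad\text{for all }\varphi\in\cB .
\end{equation}
Here $C$ is an absolute constant. In particular, if $\mu(\R^d\setminus D)\le\varepsilon<1$, then the lazy chain satisfies
$$
 T_{(I+P)/2}(2\varepsilon)\le\lceil2Cd^6K^7\ln(1/\varepsilon)\rceil .
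$$
\end{theorem}

Elongating a Gaussian in one direction changes its determinant only by a polynomial factor. The proposal $\cN(x,\sigma^2I_d+vv^\top)$ therefore dominates a polynomially small multiple of both $\cN(x,\sigma^2I_d)$ and $\cN(x+v,\sigma^2I_d)$. The first provides local moves. The second provides jumps along affine maps, in the spirit of mode-jumping proposals \cite{TH}. We use these jumps to wire cells of comparable mass into an expander.

We need the following fact, which follows from \cite{Alon} for large $N$ and from the complete graph for small $N$. There is an absolute constant $C_0$ such that, for every $N$, some graph on $N$ vertices has all degrees at most $C_0$ and satisfies
\begin{equation}\label{eq:expander}
 \sum_{i=1}^N(y_i-\bar y)^2\le C_0\sum_{\text{edges }\{i,j\}}(y_i-y_j)^2\qquad\text{for all }y\in\R^N,\quad\text{where }\bar y=\frac1N\sum_iy_i .
\end{equation}

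\begin{proof}[Proof of Theorem \ref{th:rankone}]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. It suffices to find $c\in[0,1]$ such that
\begin{equation}\label{eq:goal}
 \int_D(\varphi-c)^2\,\d\mu\lesssim d^6K^7\,\cE_P(\varphi).
\end{equation}
Indeed, this implies \eqref{eq:rankonePI}, and the mixing bound then follows from Proposition \ref{prop:WPI}(b). After a change of scale, $D=[0,1]^d$ and $V$ is $K/\sqrt d$-Lipschitz within distance $1$ of $D$. Both sides of \eqref{eq:goal} are homogeneous in $\mu$, so we multiply $\mu$ by a constant to have $\mu(D)=1$.

\emph{Step 1: the cells.} Split $D$ into $K^d$ cubic blocks of side $1/K$. On each block $B$ the density varies by a factor at most $e$. Let $\mu_B$ be its average on $B$, so that $\sum_B\mu_B=K^d$. Split $B$ into $n_B^d$ equal cubic cells, where $n_B=\lceil d(1+\mu_B)^{1/d}\rceil$. Then
\begin{equation}\label{eq:nB}
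 d^d(1+\mu_B)\le n_B^d\le e\,d^d(1+\mu_B),\qquad d\le n_B\le3dK .
\end{equation}
A cell $\omega\subset B$ has side $r_\omega=1/(Kn_B)$, and
\begin{equation}\label{eq:cells}
 \frac1{3dK^2}\le r_\omega\le\frac1{dK},\qquad\mu(\omega)\asymp(dK)^{-d}\frac{\mu_B}{1+\mu_B}.
\end{equation}
Call $\omega$ \emph{heavy} if $\mu_B\ge1/2$, and \emph{light} otherwise. All heavy cells have comparable mass, and no light cell has a larger order of mass. By \eqref{eq:nB} there are at most $2e(dK)^d$ cells. At least $(dK)^d/2$ of them are heavy, because the light blocks contribute at most $K^d/2$ to $\sum_B\mu_B$.

Put a graph satisfying \eqref{eq:expander} on the heavy cells. Attach each light cell by one edge to a heavy cell, with at most $11$ light cells per heavy cell. The degrees are bounded. We can therefore color the edges with an absolute number $J$ of colors so that edges sharing a cell have different colors.

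\emph{Step 2: the metric.} Let
$$
 \tau=\frac{d^{-7/2}K^{-4}}{216J},\qquad\sigma(x)=\tau dK\,(1+\mu(x))^{1/d},\qquad\sigma_\omega=\frac\tau{r_\omega}.
$$
Say that $x$ is \emph{near} the cell $\omega\subset B$ if it is within distance $1/K$ of it. In that case $\mu(x)/\mu_B\in[e^{-2},e^2]$, and \eqref{eq:nB} gives
\begin{equation}\label{eq:near}
 \mu(x)\asymp\mu(\omega)\,r_\omega^{-d},\qquad e^{-3}\le(\sigma(x)/\sigma_\omega)^d\le e^2 .
\end{equation}
For each color $i\in\{1,\dots,J\}$, let
$$
 U_i=\Big\{z\in[0,1]^d:\ \Big|z_1-\frac{i-1/2}J\Big|\le\frac1{8J},\quad\frac1{4d}\le z_j\le1-\frac1{4d}\text{ for }j\ge2\Big\}.
$$
Its volume satisfies $|U_i|\ge1/(8J)$. The closed $1/(8Jd)$-neighborhoods $U_i^+$ of these boxes are disjoint and lie in the open unit cube. Let $\chi_\omega$ be the map from $[0,1]^d$ onto $\omega$ given by a positive dilation and a translation. For each edge $\{\omega,\omega'\}$ of color $i$, set
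$$
 v(\chi_\omega(z))=\chi_{\omega'}(z)-\chi_\omega(z)=-v(\chi_{\omega'}(z)),\qquad z\in U_i^+ .
$$
This defines $v$ on finitely many disjoint compact sets. Using smooth cutoffs, we extend it to a smooth field supported in the interior of $D$, with $|v|\le\sqrt d$.

\emph{Step 3: a lower bound on the proposal.} Let $\gamma$ be the standard Gaussian density and $\theta(\xi)=\min\{1,(\sqrt{2d}+1-|\xi|)_+\}$. Let $\zeta$ be a random vector with density $p=\gamma\theta^2/\int\gamma\theta^2$. Markov's inequality gives $\int\gamma\theta^2\ge1/2$. So $p$ is even, $p\le2\gamma$, and $|\zeta|\le3\sqrt d$. For every unit vector $u$,
\begin{equation}\label{eq:Fisher}
 \int\frac{(\partial_up)^2}p\le2\int\big(2\partial_u\theta-(u\cdot\xi)\theta\big)^2\gamma(\xi)\,\d\xi\le20 .
\end{equation}
Let $q(y|x)$ be the proposal density. We have
$$
 \det W=\sigma^{2d}\Big(1+\frac{|v|^2}{\sigma^2}\Big),\qquad
 z^\top W^{-1}z=\min_{\alpha\in\R}\Big\{\alpha^2+\frac{|z-\alpha v|^2}{\sigma^2}\Big\}.
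$$
Since $\sigma\ge\tau dK$ and $|v|\le\sqrt d$, we also have $(1+|v|^2/\sigma^2)^{-1/2}\gtrsim\eta:=(dK)^{-3}$. By \eqref{eq:near}, replacing $\sigma(x)$ by $\sigma_\omega$ changes a centered isotropic Gaussian density by a bounded factor on the ball of radius $3\sqrt d\,\sigma_\omega$. Hence, for $x$ near $\omega$, all $y\in\R^d$ and $\alpha\in\{0,1\}$,
\begin{equation}\label{eq:proposal}
 q(y|x)\gtrsim\eta\,\sigma_\omega^{-d}\,p\Big(\frac{y-x-\alpha v(x)}{\sigma_\omega}\Big).
\end{equation}
We use this to bound from below the flux $j(x,y)=\min\{\mu(x)q(y|x),\mu(y)q(x|y)\}$, for which $\cE_P(\varphi)=\frac12\iint(\varphi(x)-\varphi(y))^2j(x,y)\,\d x\,\d y$.

\emph{Step 4: local moves.} Let $X$ be uniform on $\omega$ and independent of $\zeta$, and let $Y=X+\sigma_\omega\zeta$. Denote by $\varphi_\omega$ and $V_\omega$ the mean and variance of $\varphi(X)$, and let $e_\omega=\E[(\varphi(Y)-\varphi(X))^2]$. By \eqref{eq:cells}, $3\sqrt d\,\sigma_\omega\le1/K$, so both $X$ and $Y$ are near $\omega$. By \eqref{eq:near} and \eqref{eq:proposal} with $\alpha=0$, the flux is at least a constant times $\eta\mu(\omega)$ times the density of $(X,Y)$. Summing over the cells,
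$$
 \sum_\omega\mu(\omega)e_\omega\lesssim\eta^{-1}\cE_P(\varphi).
$$
Now let $\Phi(x)=\E[\varphi(x+\sigma_\omega\zeta)]$. Then $\E[(\varphi(X)-\Phi(X))^2]\le e_\omega$, and
$$
 \partial_u\Phi(x)=-\frac1{\sigma_\omega}\int\big(\varphi(x+\sigma_\omega\xi)-\varphi(x)\big)\partial_up(\xi)\,\d\xi .
$$
Taking $u$ along $\nabla\Phi(x)$ and using \eqref{eq:Fisher} gives $\E|\nabla\Phi(X)|^2\le20e_\omega/\sigma_\omega^2$. The uniform law on $\omega$ has Poincar\'e constant $r_\omega^2/\pi^2$, so $V_\omega\lesssim(1+r_\omega^2/\sigma_\omega^2)e_\omega$. Finally, $r_\omega/\sigma_\omega=r_\omega^2/\tau\lesssim d^{3/2}K^2$. Therefore
\begin{equation}\label{eq:within}
 \sum_\omega\mu(\omega)V_\omega\lesssim d^6K^7\,\cE_P(\varphi).
\end{equation}

\emph{Step 5: jumps.} Consider an edge $\{\omega,\omega'\}$ of color $i$, and let $\kappa=\tau/(r_\omega r_{\omega'})$. Let $Z$ be uniform on $U_i$ and independent of $\zeta$, and let $Z'=Z+\kappa\zeta$. By \eqref{eq:cells}, $|\kappa\zeta|\le27\tau d^{5/2}K^4=1/(8Jd)$, so $Z'\in U_i^+$.

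For $z,z'\in U_i^+$, the points $x=\chi_\omega(z)$ and $y=\chi_{\omega'}(z')$ satisfy
$$
 \frac{y-x-v(x)}{\sigma_\omega}=\frac{z'-z}\kappa=-\frac{x-y-v(y)}{\sigma_{\omega'}} .
$$
This symmetry is the reason for choosing $\sigma_\omega$ inversely proportional to $r_\omega$. By \eqref{eq:near} and \eqref{eq:proposal} with $\alpha=1$,
$$
 j(x,y)\gtrsim\eta\,\min\{\mu(\omega),\mu(\omega')\}\,\tau^{-d}p\Big(\frac{z'-z}\kappa\Big).
$$
The pair $(X,Y)=(\chi_\omega(Z),\chi_{\omega'}(Z'))$ has density $|U_i|^{-1}\one_{U_i}(z)\,\tau^{-d}p((z'-z)/\kappa)$ at $(x,y)$. So the flux on $\omega\times\omega'$ is at least a constant times $\eta\min\{\mu(\omega),\mu(\omega')\}$ times this density. Moreover, the laws of $X$ and $Y$ are at most $8J$ times the uniform laws on $\omega$ and $\omega'$. Thus
$$
 (\varphi_\omega-\varphi_{\omega'})^2\lesssim V_\omega+V_{\omega'}+\E\big[(\varphi(X)-\varphi(Y))^2\big].
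$$
Summing over the edges, and using the bounded degrees and \eqref{eq:within}, we obtain
\begin{equation}\label{eq:between}
 \sum_{\text{edges}}\min\{\mu(\omega),\mu(\omega')\}(\varphi_\omega-\varphi_{\omega'})^2\lesssim d^6K^7\,\cE_P(\varphi).
\end{equation}

\emph{Step 6: conclusion.} Let $c\in[0,1]$ be the average of $\varphi_\omega$ over the heavy cells. These have comparable masses, so \eqref{eq:expander} and \eqref{eq:between} give $\sum_{\omega\text{ heavy}}\mu(\omega)(\varphi_\omega-c)^2\lesssim d^6K^7\cE_P(\varphi)$. If a light cell $\omega$ is attached to $\omega'$, then $\mu(\omega)\lesssim\mu(\omega')$, and hence
$$
 \mu(\omega)(\varphi_\omega-c)^2\lesssim\min\{\mu(\omega),\mu(\omega')\}(\varphi_\omega-\varphi_{\omega'})^2+\mu(\omega')(\varphi_{\omega'}-c)^2 .
$$
So the sum over the light cells obeys the same bound. Since $\int_\omega(\varphi-c)^2\d\mu\lesssim\mu(\omega)\big(V_\omega+(\varphi_\omega-c)^2\big)$, inequality \eqref{eq:goal} follows from these two bounds and \eqref{eq:within}.
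\end{proof}

For the mixture \eqref{eq:twoGaussians} we have $|\nabla V(x)|\le|x|$, and a centered cube of side $R=\mathcal O(\sqrt{\ln(2d/\varepsilon)})$ carries mass $1-\varepsilon$. Hence $K=\mathcal O(d\ln(2d/\varepsilon))$, and Theorem \ref{th:rankone} gives a mixing time polynomial in $d$ and $\ln(1/\varepsilon)$. Together with Proposition \ref{prop:slow}, this shows that one turning axis can be exponentially better than $d$ fixed ones. It also shows that no position-independent symmetric proposal can replace a rank-one metric.

\begin{remark}[Periodic targets]
On the torus $(\R/\mathbb Z)^d$, which is the setting of \cite{ERY,LPRSS}, the same proof applies with $D$ the whole space and wrapped Gaussian proposals. It gives a spectral gap at least $1/(Cd^6K^7)$ for every $G$-Lipschitz potential, where $K=\max\{1,\lceil\sqrt d\,G\rceil\}$.
\end{remark}

\section{Discussions and Conclusions}

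We have shown that the Poincar\'e constant of a Riemannian Langevin dynamics can be a misleading guide to its gradient-free Metropolis discretization. A scalar metric can bring this constant down to $d$ for every positive target with finite variance. Yet the resulting chain is never more than logarithmically better than one with a blind random step size. Algorithm \ref{alg:blind} is therefore the natural baseline for samplers of this kind. The logarithmic factors may still matter in practice.

A position-dependent metric can produce an exponential gain when its axes turn. The metric that achieves this differs from those suggested by the diffusion in two ways. Its isotropic part grows with the density, and its long axis points to regions that are far away.

Two limitations should be stated. First, Theorem \ref{th:main} concerns reversible chains with RW or pCN proposals. It does not cover unadjusted schemes or proposals with a gradient drift. Second, the metric of Theorem \ref{th:rankone} is built from exponentially many cells. Some exponential cost is unavoidable for general targets, because sampling smooth non-log-concave densities requires exponentially many queries \cite{HZ}. It remains open for which structured families a good direction field $v$ can be learned efficiently, for instance from an ensemble of particles.

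\appendix

\section{Proof for \eqref{eq:MSE}}\label{app:MSE}

Let $\varphi_0=\varphi-\E_\mu[\varphi]$, and let $E_P$ be its spectral measure for $P$, which has mass at most $1/4$. Then
$$
 \MSE_P(\varphi,n)=\int\Psi_n\,\d E_P,\qquad\Psi_n(\lambda)=\frac1{n^2}\sum_{i,j=1}^n\lambda^{|i-j|}\ge0\quad\text{on }[-1,1].
$$
For $\lambda\in[0,1]$ we have
\begin{equation}\label{eq:Psi}
 \frac1{1+n(1-\lambda)}\le\Psi_n(\lambda)\le\min\Big\{1,\frac2{n(1-\lambda)}\Big\}\le\frac3{1+n(1-\lambda)} .
\end{equation}
To see the lower bound, cut each of the $n-1$ gaps of $\{1,\dots,n\}$ independently with probability $1-\lambda$. Then $\Psi_n(\lambda)$ is the probability that two independent uniform indices fall in the same piece. By the Cauchy--Schwarz and Jensen inequalities, it is at least the inverse of the expected number of pieces.

Define
$$
 R_P(n)=\int\frac{E_P(\d\lambda)}{1+n(1-\lambda)}=\max_{\psi\in L^2(\mu)}\Big\{\int(2\varphi_0\psi-\psi^2)\,\d\mu-n\,\cE_P(\psi)\Big\}.
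$$
For $\lambda<0$ the integrand on the left is at most $1/n$. So \eqref{eq:Psi} gives $R_P(n)\le\MSE_P(\varphi,n)+1/(4n)$. Since $\bar P$ is positive, it also gives $\MSE_{\bar P}(\varphi,N)\le3R_{\bar P}(N)$.

The maximizer for $R_{\bar P}(N)$ is $\psi=(I+N(I-\bar P))^{-1}\varphi_0$. It is a convex combination of the functions $\bar P^i\varphi_0$, so $\psi+\E_\mu[\varphi]\in\cB$. Hence $n\,\cE_P(\psi)\le N\cE_{\bar P}(\psi)+n\delta$. Using $\psi$ as a test function for $R_P(n)$ yields $R_{\bar P}(N)\le R_P(n)+1/n$. The three bounds together give \eqref{eq:MSE}.

\section{Proof for Proposition \ref{prop:sharp}}\label{app:sharp}

Let $J=\lfloor\sqrt d\rfloor$. For $1\le j\le J$, let $\sigma_j^2=1+j/\sqrt d\in[1,2]$, and let $I_j$ be the interval with center $d(1+\sigma_j^2)$ and half-length $10\sqrt d$. Then $I_j\subset(d,4d]$, and each real number lies in at most $21$ of these intervals. Given distant points $z_1,\dots,z_J$, define the balls and shells
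$$
 B_j=\{x:|x-z_j|^2\le d\},\qquad H_j=\{x:|x-z_j|^2\in I_j\}.
$$
Let $\mu$ be uniform on their union. Since $B_j\cup H_j$ lies in a ball of radius $2\sqrt d$, we have $\mu(B_j)\ge2^{-d}/J\ge4\cdot3^{-d}$. An isotropic Gaussian density at distance $r$ from its center is $\mathcal O(r^{-d})$, uniformly in the variance. We can therefore place the $z_j$ so far apart that a step of any size from $B_j$ hits $\bigcup_{i\ne j}(B_i\cup H_i)$ with probability at most $1/J$.

Let $X$ be uniform on the centered ball of radius $\sqrt d$, let $\xi\sim\cN(0,I_d)$ be independent, and set $Z_\sigma=|X+\sigma\xi|^2$. We have $|\E|X|^2-d|\le2$ and $\Var(|X|^2)\le4$. So for $\sigma^2\le2$,
$$
 \E\big[(Z_\sigma-d(1+\sigma^2))^2\big]\le8+4\sigma^2d+2\sigma^4d\le20d .
$$
Let $P$ be the Metropolis--Hastings sampler with $t(x)=\sigma_j^2/2$ on $B_j\cup H_j$. By Chebyshev's inequality, a proposal from a uniform point of $B_j$ lands in $H_j$ with probability at least $1/2$. It is then accepted, so $\cE_P(\one_{B_j})\ge\mu(B_j)/2$.

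On the other hand, $\sum_j\mathbb P(Z_\sigma\in I_j)\le21$ for every fixed $\sigma>0$. Averaging over the step size of $P'$ gives $\sum_j\cE_{P'}(\one_{B_j})/\mu(B_j)\le22$. Hence $\cE_{P'}(\one_{B_j})\le22\mu(B_j)/J$ for some $j$. For this $j$, the assumed inequality implies $1/2\le22\Lambda/J+1/4$. Thus $\Lambda\ge J/88\ge\sqrt d/100$.

\section{Proof for Proposition \ref{prop:slow}}\label{app:slow}

Stein's maximal theorem \cite[Chapter III]{Stein} gives an absolute constant $C_S\ge1$ such that $\|\sup_{t>0}e^{t\cL}h\|\le C_S\|h\|$ for every symmetric Markov semigroup and every $h\ge0$. Applying it to each group of coordinates in turn, we get $\|\sup_tQ_th\|\le C_S^d\|h\|$.

Let $\vartheta=(2e^2C_S)^{-4}$. Fix $r>1$ with $r^2e^{1-r^2}\le\vartheta$, and then $s$ with $er^2/s^2\le\vartheta$. Let $B\subset B'$ be the centered balls of radii $r\sqrt d$ and $2s\sqrt d$. We use the volume bound $|B|\le(2\pi er^2)^{d/2}$ and the Chernoff bound $\mathbb P(|\xi|^2>ud)\le(ue^{1-u})^{d/2}$ for $u>1$.

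The narrow component has mass at most $\vartheta^{d/2}\le1/200$ outside $B$, and the wide component has mass at most $\vartheta^{d/2}$ inside $B$. Hence $\Var_\mu(\one_B)\ge0.24$. Moreover, with $\lambda=\sup_{x\notin B}\mu(x)$,
$$
 \lambda|B|\le\tfrac12(r^2e^{1-r^2})^{d/2}+\tfrac12(er^2/s^2)^{d/2}\le\vartheta^{d/2},\qquad\mu(\R^d\setminus B')\le(4e^{-3})^{d/2}\le2^{-d}.
$$
For both choices of reference, the density of $\nu$ varies by a factor at most $e^{4d}$ on $B'$. Therefore
$$
 \|f\one_{B'\setminus B}\|^2\,\|\one_B\|^2=\nu(B)\int_{B'\setminus B}\frac{\mu(x)^2}{\nu(x)}\,\d x\le e^{4d}\lambda|B| .
$$
This product is invariant under a linear change of basis. By \eqref{eq:class} and the Cauchy--Schwarz inequality,
$$
 \cE_P(\one_B)=\int_{\R^d\setminus B}P(x,B)\,\mu(\d x)\le2^{-d}+MC_S^d\,e^{2d}\,\vartheta^{d/4}\le2M\,2^{-d}.
$$
For a Metropolis algorithm with a symmetric proposal density $q$, we have directly $\cE_P(\one_B)\le\lambda\int_B\int q(y|x)\,\d x\,\d y=\lambda|B|\le2^{-d}$. In both cases Proposition \ref{prop:WPI}(a) gives
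$$
 T_P(1/8)\ge\frac{0.24-1/8}{4M\,2^{-d}}\ge\frac{2^d}{40M}.
$$

\end{document}
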